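# The Minimax Exponent of Weighted Bootstrap Aggregation for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local probabilistic models can be merged by drawing $n$ bootstrap points from each of $d$ models, weighting the points, and fitting one model to the union. Han and Liu (2016) proposed weights with bootstrap error $O((dn^2)^{-1})$ when the local models nearly coincide. We determine what the best weights can do when the local models differ. For Gaussian mixtures, their estimators then fall back to order $1/n$. We prove that the minimax mean squared error over all local weighting rules is $d^{-1}n^{-2+o(1)}$, uniformly in $d\ge2$. Thus new weights restore the exponent 2, and no weights improve it. If the bootstrap points are drawn with covariances inflated by a factor $\gamma\ge1$, the minimax error becomes $d^{-1}n^{-2\gamma+o(1)}$.

## 1 Introduction

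In one-shot distributed learning, each machine fits a model to its own data and a fusion center merges the results. For latent variable models, averaging parameters is unreliable. *KL-averaging* instead returns the model with the smallest total Kullback–Leibler divergence from the local models (Merugu and Ghosh, 2003; Liu and Ihler, 2014). One of its attractions is that it remains meaningful when the machines hold data from different populations.

KL-averaging is implemented by refitting on simulated data. With $n$ draws from each of $d$ local models, this adds a mean squared error (MSE) of order $(dn)^{-1}$. Han and Liu (2016) attach a positive weight to each draw, computed from that draw's own local model and bootstrap sample. They report the rate $O(N^{-1}+(dn^2)^{-1})$, where $N$ is the number of real observations. Their analysis assumes identically distributed data and $N>nd$, so the local models lie within $O_p(n^{-1/2})$ of one another.

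We ask how much *any* such weighting can achieve when the local models may differ by a fixed amount, however small. For Gaussian mixtures, with any number $m\ge 2$ of components and in any dimension, we prove that the minimax bootstrap MSE satisfies

$$
\frac{n^{-C/\log\log n}}{d\,n^{2\gamma}}\ \le\ \mathcal R_\gamma(n,d)\ \le\ \frac{e^{-c\sqrt{\log n}}}{d\,n^{2\gamma}}
\qquad\text{for all } d\ge2,\ n\ge n_0. \tag{1}
$$

Here $\gamma=1$ is the ordinary bootstrap, and $\gamma>1$ means that component covariances are multiplied by $\gamma$ before sampling. The exponent is therefore set by how far the sample reaches into the tails.

The lower bound is the main contribution. A sample of size $n$ misses a region of probability about $1/n$, but this alone does not limit accuracy. For a single Gaussian, positive weights can match the first two moments exactly with probability tending to one, and the bootstrap error is then zero. The scores of a mixture are analytic, so one might expect to extrapolate them into the unseen region as well. We show that mixtures with nearly equal covariances prevent this. We also show that the resulting errors cannot be made to cancel across machines.

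Section 2 defines the class of estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Background and Problem Setting

Consider mixtures $p_\theta(x)=\sum_{s=1}^m\alpha_s\mathcal N(x;\mu_s,\Sigma_s)$ on $\mathbb R^q$, with $\alpha_s>0$ and $\Sigma_s\succ0$. Let $T(x)$ list the monomials of degree at most two, including $1$. We use the moment parameter

$$
\theta=\big(\alpha_s\,\mathbb E_{\mathcal N(\mu_s,\Sigma_s)}T\big)_{s=1}^m .
$$

It ranges over an open subset of an affine space, whose dimension we call $\ell$. On compact sets, distances in $\theta$ and in $(\alpha_s,\mu_s,\Sigma_s)_s$ are equivalent. Let $\Theta$ be a compact convex set of such parameters with nonempty interior. We write $P_\theta$ for the distribution, and $\nu f$ or $\nu[f]$ for $\int f\,d\nu$.

Given a *configuration* of local models $\theta_1,\dots,\theta_d\in\Theta$, the target is

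$$
\text{Exact KL Average:}\qquad \theta^*_{\rm KL}=\arg\max_{\theta\in\Theta}\Big\{\eta(\theta)\equiv\frac1d\sum_{k=1}^dP_{\theta_k}\log p_\theta\Big\}.
$$

The configuration is *$\kappa$-regular* if $\eta(\theta^*_{\rm KL})-\eta(\theta)\ge\kappa\|\theta-\theta^*_{\rm KL}\|^2$ on $\Theta$. Liu and Ihler (2014) study the statistical error of this average. Wang, Zhu and He (2022) study the bias of its analogue in regression. Our concern is the error added by simulation.

Fix $\gamma\ge1$. For each $k$, draw $\tilde x^k_1,\dots,\tilde x^k_n$ independently from the mixture $\theta_k$ with every covariance multiplied by $\gamma$. A *local weighting rule* maps $\theta_k$ and these points to nonnegative weights $w^k_1,\dots,w^k_n$, not all zero. The rule may be randomized, may depend on $n,d,\gamma$, and may use unlimited computation. Its weights need not be normalized or unbiased. All machines use the same rule with independent randomness. With $\nu_k=\sum_jw^k_j\delta_{\tilde x^k_j}$, the fusion center computes

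$$
\text{Weighted Estimator:}\qquad \hat\theta_w\in\arg\max_{\theta\in\Theta}\Big\{\tilde\eta(\theta)\equiv\frac1d\sum_{k=1}^d\nu_k\log p_\theta\Big\}.
$$

For $\gamma=1$, equal weights give the KL-naive estimator. Han and Liu's KL-weighted estimator uses $w^k_j=p_{\theta_k}(\tilde x^k_j)/\big(n\,p_{\tilde\theta_k}(\tilde x^k_j)\big)$, where $\tilde\theta_k$ is the MLE on the $k$-th bootstrap sample. This idea goes back to Henmi, Yoshida and Eguchi (2007). Han and Liu's KL-control estimator instead adds to KL-naive a linear function of the differences $\tilde\theta_k-\theta_k$.

For a set $U\subset\Theta$ of possible local models, define

$$
\text{Minimax Bootstrap Error:}\qquad \mathcal R_\gamma(n,d)=\inf_{\text{rules}}\ \sup_{\theta_1,\dots,\theta_d\in U}\mathbb E\|\hat\theta_w-\theta^*_{\rm KL}\|^2 .
$$

## 3 Main Results

The lower bound needs only a small neighborhood of a well-behaved mixture.

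**Assumption 1.** The interior of $\Theta$ contains a mixture $\theta^\circ$ with $m\ge2$ distinct means and a common covariance, and $\Theta$ contains no other relabeling of $\theta^\circ$. The set $U$ is a fixed, sufficiently small neighborhood of $\theta^\circ$.

The models in $U$ may have unequal covariances. Constants $c,C,n_0$ may depend on $m,q,\Theta,\theta^\circ,U,\gamma$, but never on $n,d,N$. The following lemma shows that the problem is well conditioned.

**Lemma 3.1.** *Under Assumption 1, the Fisher information at $\theta^\circ$ is nonsingular. There are $\kappa>0$ and a closed ball $U_0$, with $U\subset U_0\subset\operatorname{int}\Theta$, such that every configuration in $U^d$ is $\kappa$-regular and $\theta^*_{\rm KL}$ is the unique stationary point of $\eta$ in $U_0$.*

We first record that the existing estimators lose their fast rate, even when only the mixing proportions differ.

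**Proposition 3.2.** *Under Assumption 1, fix $\theta_1,\dots,\theta_d\in U$ that have the same Gaussian components but are not all equal. Then KL-naive, KL-control and KL-weighted each satisfy*
$$\liminf_{n\to\infty}n\,\mathbb E\|\hat\theta-\theta^*_{\rm KL}\|^2>0 .$$

Appendix A proves both statements.

### 3.1 A Lower Bound for All Weighting Rules

**Theorem 3.3.** *Under Assumption 1, for all $n\ge n_0$ and $d\ge2$,*
$$\mathcal R_\gamma(n,d)\ \ge\ d^{-1}n^{-2\gamma-C/\log\log n}.$$
*The bound holds even for configurations containing at most two distinct models.*

Appendix B gives the proof, which has two parts. First, an $O(1/u)$ change in the covariances creates a second crossing of the component densities at distance $u$. We combine posterior component probabilities into a function that is negligible wherever the sample is likely to fall, and has a bump just beyond. Fooling functions are a classical tool in numerical integration (see Novak, 1988). Here the function must be built from the model's own scores, with coefficients of size $n^{o(1)}$.

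Second, an accurate estimator only requires the machines' errors to cancel at one parameter value. A short chain of two-model configurations shows that cancellation for every configuration forces each weighted sample to be accurate on its own.

Allowing moderately negative weights does not help. The bound $d^{-1}n^{-2\gamma-o(1)}$ persists for signed weights with $0<\sum_j|w_j^k|\le n^{o(1)}\sum_jw_j^k$.

### 3.2 KL-Cascade Estimator

To obtain the factor $1/d$ for every $d$, we make the weights exactly unbiased. We split each bootstrap sample into blocks of geometrically decreasing total weight, and let each block cancel the noise of the previous one.

> **Algorithm 1: Cascade weights**
>
> **Input:** independent draws $Z_1,\dots,Z_n$ from a known distribution $Q$, and a kernel $K$.
>
> 1. Form $n_1=\lceil\log^2n\rceil$ blocks of size $n_2=\lfloor n/n_1\rfloor$, with empirical measures $\hat Q_i$. Set $\pi_i=2^{-i}/(1-2^{-n_1})$ and $g_1=0$.
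> 2. For $i=1,\dots,n_1-1$, put $u_{i+1}(y)=-2(\hat Q_i-Q)[(1+g_i)K(\cdot,y)]$. Let $\bar u_{i+1}$ be $u_{i+1}$ clipped to $[-\frac13,\frac13]$, and set $g_{i+1}=\bar u_{i+1}-\mathbb E(\bar u_{i+1}\mid\text{blocks }1,\dots,i-1)$.
>
> **Output:** weight $\pi_i(1+g_i(Z_j))/n_2>0$ for each $Z_j$ in block $i$, and weight zero for leftover points.

**Lemma 3.4.** *Let $B=n/\log^4n$. Suppose that $|K|\le B$ and $Q[K(\cdot,y)^2]\le B$ for all $y$, and put $\Pi f=\int K(\cdot,y)f(y)\,Q(dy)$. For $n\ge n_0$ and $f\in L^2(Q)$, the output measure $\nu$ satisfies $\mathbb E\,\nu f=Qf$ and*
$$\sqrt{\operatorname{Var}(\nu f)}\le2n_2^{-1/2}\|f-\Pi f\|_{L^2(Q)}+e^{-c\log^2n}\|f\|_{L^2(Q)}.$$

Appendix C defines an explicit kernel that extrapolates along rays from each component mean. The *KL-cascade* estimator uses that kernel and multiplies each weight by the importance ratio that undoes the inflation.

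**Theorem 3.5.** *For $n\ge n_0$, $d\ge1$ and every $\kappa$-regular configuration in $\Theta^d$, KL-cascade satisfies*
$$\mathbb E\|\hat\theta_w-\theta^*_{\rm KL}\|^2\le\frac{e^{-c\sqrt{\log n}}}{\kappa^2\,d\,n^{2\gamma}}.$$

Appendix C proves both statements. Together with Lemma 3.1 and Theorem 3.3, they give (1). Theorem 3.5 does not use Assumption 1, so the local models may be far apart. Its proof also covers smoothly parametrized subfamilies, such as an identifiable chart for mixtures of probabilistic PCA.

The closest earlier results concern integration against a single distribution. Liu and Lee (2017) obtain nonnegative weights with root MSE $O(n^{-(1+\alpha)/2})$, $0<\alpha\le1$, under spectral conditions. Hayakawa (2026) bounds the error of convex weights by $O(D/n)$ plus a spectral tail beyond dimension $D$. Neumayer, Schäfer and Ullrich (2026) also study positive rules on random nodes. The two quoted bounds stop at squared error $n^{-2}$. They also do not control the bias separately, so they give no factor $1/d$. Repeated correction of Monte Carlo residuals goes back to Halton (1962). The benefit of overdispersed sampling for kernel quadrature was observed by Briol et al. (2017). We know of no earlier lower bound over weighting rules for the aggregated estimator.

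### 3.3 Estimating the Population Parameter

Suppose now that machine $k$ holds $N/d$ independent observations from $P_{\vartheta_k}$, with $\vartheta_k\in U$, and that its local model is the MLE over $\Theta$. Let $\theta^*$ be the KL average of the $\vartheta_k$. It maximizes the expected pooled log-likelihood, so it is the target of the global MLE.

**Corollary 3.6.** *Under Assumption 1, for $n\ge n_0$ and $2\le d\le\sqrt N$,*
$$
c\Big(\frac1N+\frac{n^{-C/\log\log n}}{dn^{2\gamma}}\Big)\le\inf_{\text{rules}}\ \sup_{\vartheta_1,\dots,\vartheta_d\in U}\mathbb E\|\hat\theta_w-\theta^*\|^2\le C\Big(\frac1N+\frac{e^{-c\sqrt{\log n}}}{dn^{2\gamma}}\Big).
$$

Appendix D gives the proof. The smallest bootstrap size that attains MSE $O(1/N)$ is thus $n=(N/d)^{1/(2\gamma)+o(1)}$. For the ordinary bootstrap, this is the size $\sqrt{N/d}$ that Han and Liu recommend for identically distributed data. With heterogeneous machines, that size is sufficient for KL-cascade and, up to a subpolynomial factor, necessary for every rule.

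## 4 Conclusion and Discussion

For heterogeneous Gaussian mixtures, optimal weighting doubles the Monte Carlo exponent and can do no more. Inflating the sampling covariances by $\gamma$ multiplies the exponent by exactly $\gamma$.

The lower bound concerns independent draws, weights computed separately for each local model, and a fixed neighborhood $U$. It does not cover designed point sets, jointly chosen weights, or neighborhoods that shrink with $n$. The upper bound is asymptotic in $n$ for fixed $m$ and $q$. Its weights require integrals under the local model, and we make no claim about their computational cost or small-sample performance. The subpolynomial gap in (1) remains open.

## Appendix A

### Notation and basic identities

Write $\alpha_s\mathcal N(x;\mu_s,\Sigma_s)=e^{\zeta_s\cdot T(x)}$, and put $\beta(\theta)=(\zeta_s-\zeta_1)_s$ and $\beta^\circ=\beta(\theta^\circ)$. Define the responsibilities and associated quantities

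$$
r_{s,\beta}=\frac{e^{\beta_s\cdot T}}{\sum_{s'}e^{\beta_{s'}\cdot T}},\qquad \Phi_\beta=(r_{s,\beta}T)_{s=1}^m,\qquad M_\beta(\vartheta)=P_\vartheta\Phi_\beta .
$$

The labeled observation $(s,x)$ follows an exponential family with mean parameter $\theta$. Taking the conditional expectation of its score given $x$ yields

$$
\nabla\log p_\theta(x)=J(\theta)\big(\Phi_{\beta(\theta)}(x)-\theta\big), \tag{2}
$$

where $J(\theta)$ is the nonsingular complete-data information. In particular, $M_{\beta(\theta)}(\theta)=\theta$.

**Proof of Lemma 3.1.** The functions $T_i(x)\mathcal N(x;\mu_s,\Sigma)$ with distinct $\mu_s$ are linearly independent: after removing a common factor, they are monomials times distinct exponentials. Hence the Fisher information $I(\theta^\circ)$ is nonsingular.

Finite Gaussian mixtures are identifiable up to relabeling (Yakowitz and Spragins, 1968). So $\theta\mapsto P_{\theta^\circ}\log p_\theta$ is uniquely maximized on $\Theta$ at $\theta^\circ$, and is strongly concave on a ball $U_0$ around it. As $U$ shrinks, $\eta$ converges to this function in $C^2(\Theta)$, uniformly over $d$ and configurations. For small $U$, therefore, $\eta$ is uniformly strongly concave on $U_0$, and outside the interior of $U_0$ it is below its maximum by a fixed amount. Both claims follow. $\square$

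**Proof of Proposition 3.2.** The mixture $d^{-1}\sum_kP_{\theta_k}$ has the same components as the local models. Its parameter is $t=d^{-1}\sum_k\theta_k=\theta^*_{\rm KL}$. Let $\psi$ and $\psi_k$ be the scores at $t$ and $\theta_k$, and let $\hat P_k$ be the $k$-th bootstrap empirical measure.

We have $\tilde\theta_k-\theta_k=I(\theta_k)^{-1}\hat P_k\psi_k+o_p(n^{-1/2})$. For any small $\epsilon>0$ and $\tilde\theta_k$ close enough to $\theta_k$,
$$p_{\theta_k}/p_{\tilde\theta_k}=1-\psi_k\cdot(\tilde\theta_k-\theta_k)+O\big(\|\tilde\theta_k-\theta_k\|^2e^{\epsilon|x|^2}\big).$$
The usual M-estimator expansion then gives, for each of the three estimators,
$$\hat\theta-t=\sum_k(\hat P_k-P_{\theta_k})[A\psi+A_k\psi_k]+o_p(n^{-1/2}).$$
Here $A=-(d\,\nabla^2\eta(t))^{-1}$ and the $A_k$ are fixed matrices. By the central limit theorem and Fatou's lemma, it suffices to show that some $A\psi+A_k\psi_k$ is nonconstant.

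Suppose that all are constant, and let $\mathcal S$ be the span of the functions $T_i\,\mathcal N(\cdot\,;\mu_s,\Sigma_s)$. By (2), $\mathcal S/p_t\subset\mathcal S/p_{\theta_k}$. Multiplication by $p_{\theta_k}/p_t$ thus preserves the finite-dimensional space $\mathcal S$, and has a possibly complex eigenfunction. That eigenfunction is real-analytic, hence nonzero almost everywhere, so the ratio is constant. Then $\theta_k=t$ for all $k$, a contradiction. $\square$

## Appendix B

We prove Theorem 3.3. An invertible affine change of $x$ acts linearly on $\theta$ and changes only constants. Write $x=(z,x_\perp)$ with $z\in\mathbb R$. We may assume that $\theta^\circ$ has covariance $I$, that $\mu_2-\mu_1=be_1$ with $b>0$, and that $\max_s\mu_{s,1}=0$.

### A bump beyond the sample

**Lemma B.1.** *Fix a neighborhood $\mathcal B$ of $\beta^\circ$. For all large $L$ there is a finite combination $F=\sum_ic_i\,r_{1,\beta^{(i)}}$, with $\beta^{(i)}\in\mathcal B$, such that*
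$$
\sum_i|c_i|\le e^{CL^2/\log L},\qquad |F|\le e^{-L^2}\ \text{ on }\{z\le L\},\qquad P_{\theta^\circ}F\ge e^{-L^2/2-CL^2/\log L}.
$$

**Proof.** Let $D=\lceil4L^2/\log L\rceil$, $y_s(x)=\alpha_se^{\mu_s\cdot x-|\mu_s|^2/2}$ and $r_s=y_s/\sum_{s'}y_{s'}$. Multiplying $y_1$ by $1+\sigma$ and $y_2$ by $1+\tau$ turns the first responsibility into $(1+\sigma)r_1/(1+\sigma r_1+\tau r_2)$.

Fix a small $\epsilon>0$. Apply to $r_1/(1+\sigma r_1+\tau r_2)$ the $D$-th forward difference at zero in each of $\sigma,\tau$, with step $\epsilon/D$. Dividing by $(2D)!\,(\epsilon/D)^{2D}$ gives

$$
G(x)=\mathbb E\,\frac{y_1^{D+1}y_2^{D}}{\big(\sum_sy_s+\bar\sigma y_1+\bar\tau y_2\big)^{2D+1}},
$$

where $\bar\sigma,\bar\tau$ are independent sums of $D$ independent uniform variables on $[0,\epsilon/D]$. Thus $G$ is a combination of first responsibilities. Its absolute coefficients sum to at most $4^D(D/\epsilon)^{2D}/(2D)!\le(e/\epsilon)^{2D}$. Since $y_2/y_1$ is a constant times $e^{bz}$,

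$$
0\le G\le(r_1r_2)^D\le C^De^{-bD|z|},\qquad G\ge C^{-D}\ \text{ if }|z|,|x_\perp|\le1. \tag{3}
$$

Now fold the first coordinate by setting $H_a(x)=G(z-az^2,x_\perp)$. This adds $-a\mu_{s,1}z^2$ to $\log y_s$. For $0\le a\le1/L$, small $\epsilon$ and large $L$, the function $H_a$ is therefore a combination of $r_{1,\beta}$ with $\beta\in\mathcal B$, with the same coefficients as $G$.

Put $u=L+L^{1/4}$ and $a_i=i/(8LD)$ for $0\le i\le D$. Let $l_i$ be the Lagrange coefficients that extrapolate polynomials of degree $D$ from the nodes $a_i$ to $1/u$. They satisfy $|l_i|\le(8D)^D/(i!(D-i)!)$, so $\sum_i|l_i|\le(16e)^D$. Define
$$F=H_{1/u}-\sum_{i=0}^Dl_iH_{a_i}.$$
Its coefficient sum is at most $C^D$, which is the first claim.

Suppose $|z|\le L^{1/4}$. For complex $|a|\le cL^{-1/2}$, every folded $y_s$ has argument in $[-\pi/3,\pi/3]$. Hence $a\mapsto H_a(x)$ is holomorphic and bounded by $2^{2D+1}$ on this disc. Its Taylor remainder after degree $D$ is at most $C^DL^{-D/2}$ for $|a|\le1/L$. The Taylor polynomial cancels in $F$, so $|F|\le C^De^{-2L^2}\le e^{-L^2}$.

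Next, $|z-az^2|\ge L^{1/4}/2$ in each of the following cases:

- $z\le-L^{1/4}$ and $a\ge0$;
- $L^{1/4}\le z\le4L$ and $a=a_i$;
- $L^{1/4}\le z\le L$ and $a=1/u$.

In these cases (3) gives $H_a\le e^{-2L^2}$ for large $L$. This completes the second claim. It also shows that $F\ge H_{1/u}-e^{-L^2}$ for $L<z\le4L$.

On $\{u-1\le z\le u,\ |x_\perp|\le1\}$ we have $0\le z-z^2/u\le1$, so $H_{1/u}\ge C^{-D}$. This set has probability at least $ce^{-u^2/2}$. The set $\{z>4L\}$ has probability at most $e^{-8L^2}$, and $|F|\le C^D$ everywhere. Hence
$$P_{\theta^\circ}F\ge cC^{-D}e^{-u^2/2}-e^{-L^2}-C^De^{-8L^2}.$$
Since $u^2=L^2+O(L^{5/4})$, the third claim follows. $\square$

### A chain of configurations

Let $\lambda=\lceil d/2\rceil/d\in[\frac12,\frac23]$. The *pair* $(\vartheta,\vartheta')\in U^2$ denotes the configuration with $\lambda d$ copies of $\vartheta$ and $(1-\lambda)d$ copies of $\vartheta'$. By (2) and Lemma 3.1, its KL average is the unique $t\in U_0$ such that

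$$
\lambda M_{\beta(t)}(\vartheta)+(1-\lambda)M_{\beta(t)}(\vartheta')=t. \tag{4}
$$

We call it a *$\beta$-pair* if $\beta(t)=\beta$.

**Lemma B.2.** *There is a neighborhood $\mathcal B$ of $\beta^\circ$, independent of $d$, with the following property. For each $\beta\in\mathcal B$ there are $\vartheta_0=\theta^\circ,\vartheta_1,\dots,\vartheta_\ell$ and $\vartheta'_1,\dots,\vartheta'_\ell$ in $U$ such that all $(\vartheta_{i-1},\vartheta'_i)$, all $(\vartheta_i,\vartheta'_i)$, and $(\vartheta_\ell,\vartheta_\ell)$ are $\beta$-pairs.*

**Proof.** By (2), the derivative of $M_{\beta^\circ}$ at $\theta^\circ$ is the invertible matrix $J(\theta^\circ)^{-1}I(\theta^\circ)$. So $M_\beta(U)$ contains a fixed ball around $\theta^\circ$ for all $\beta$ near $\beta^\circ$.

For $|\xi|<\epsilon$, let $t(\beta,\xi)$ be the mixture with density proportional to $e^{(\zeta^\circ_1+\xi)\cdot T}\sum_se^{\beta_s\cdot T}$. Then $\beta(t(\beta,\xi))=\beta$ and $t(\beta^\circ,0)=\theta^\circ$.

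The ranges of $\partial_\xi t(\beta^\circ,\xi)$, for $|\xi|<\epsilon$, together span all $\ell$ directions. Otherwise, some nonzero direction $v$ would satisfy
$$0=v\cdot(t(\beta^\circ,\xi)-\theta^\circ)=P_{t(\beta^\circ,\xi)}\big[v\cdot(\Phi_{\beta^\circ}-\theta^\circ)\big]\qquad\text{for all }|\xi|<\epsilon .$$
Taking $\xi\cdot T$ linear in $x$, uniqueness of Laplace transforms gives $v\cdot(\Phi_{\beta^\circ}-\theta^\circ)\equiv0$. This contradicts the nonsingularity of $I(\theta^\circ)$.

Choose $\xi_1,\dots,\xi_\ell$ at which these ranges together span, and put $v_0=M_\beta(\theta^\circ)$. Consider the equation
$$\sum_{i=1}^\ell\big[t(\beta,\xi'_i)-t(\beta,\xi_i)\big]=\lambda\big(t(\beta,0)-v_0\big).$$
At $\beta=\beta^\circ$ and $\xi'=\xi$, the left side vanishes and has surjective derivative in $\xi'$. The right side tends to zero as $\beta\to\beta^\circ$, uniformly in $\lambda$. By the implicit function theorem, there is a solution with all $|\xi'_i|<\epsilon$ whenever $\beta$ is near $\beta^\circ$.

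Write $t_i=t(\beta,\xi_i)$ and $t'_i=t(\beta,\xi'_i)$. Define
$$v_i=v_{i-1}+\frac{t'_i-t_i}{\lambda},\qquad v'_i=\frac{t_i-\lambda v_{i-1}}{1-\lambda}.$$
Then
$$\lambda v_{i-1}+(1-\lambda)v'_i=t_i,\qquad \lambda v_i+(1-\lambda)v'_i=t'_i,\qquad v_\ell=t(\beta,0).$$
For small $\mathcal B$, all these points are within $C\epsilon$ of $\theta^\circ$. If $\epsilon$ was chosen small enough, the $v_i,v'_i$ have $M_\beta$-preimages $\vartheta_i,\vartheta'_i\in U$, and we may take $\vartheta_0=\theta^\circ$ and $\vartheta_\ell=t(\beta,0)$. By (4), the listed pairs have KL averages $t_i$, $t'_i$ and $t(\beta,0)$. $\square$

### Proof of Theorem 3.3

Fix a rule. Let $\delta^2$ be its worst MSE over pairs, and put $\Delta=\delta\sqrt d$. Take $\mathcal B$ from Lemma B.2, and take $F$ from Lemma B.1 with $L=\sqrt{2\gamma\log n}$.

Let $\mathcal T\subset U$ be the finite set consisting of the chains for all $\beta^{(i)}$ in $F$, together with two fixed models $\vartheta_\pm$ under which $z$ has different means. No constant below depends on $|\mathcal T|$. Let $\nu_\vartheta$ be the weighted sample of a machine with model $\vartheta$, and set
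$$W_\vartheta=\nu_\vartheta[1],\qquad V_\vartheta=\nu_\vartheta[1+|x|^4],\qquad \varphi_\vartheta=(1+V_\vartheta/d)^{-2}.$$

*Step 1: a change of measure.* The weights may have no moments, so we tilt their law. Multiplying all weights by one constant leaves $\hat\theta_w$ unchanged. By continuity, we can choose this constant so that
$$\min_{\vartheta\in\mathcal T}\mathbb E\varphi_\vartheta=1-\frac1{4d}.$$
Under $\tilde{\mathbb E}$, let the $\nu_\vartheta$, $\vartheta\in\mathcal T$, be independent with laws reweighted by $\varphi_\vartheta/\mathbb E\varphi_\vartheta$. Write $\|\cdot\|_\sim$ for the corresponding $L^2$ norm. Every $V_\vartheta$ has finite norm.

For a pair with KL average $t$, we have

$$
\Big|\sum_k\nu_k[\Phi_{\beta(t)}-t]\Big|\le C\|\hat\theta_w-t\|\sum_kV_k. \tag{5}
$$

If $\hat\theta_w$ is interior, this follows from its stationarity equation, because $\theta\mapsto\Phi_{\beta(\theta)}(x)-\theta$ is $C(1+|x|^4)$-Lipschitz. If $\hat\theta_w$ is on the boundary, then $\|\hat\theta_w-t\|\ge c$ and (5) is immediate.

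Since $d^{-1}\sum_kV_k\le\prod_k(1+V_k/d)$, inequality (5) implies
$$\|\hat\theta_w-t\|^2\ge c\,\Big|\frac1d\sum_k\nu_k[\Phi_{\beta(t)}-t]\Big|^2\prod_k\varphi_k .$$
The product form keeps the machines independent after tilting, and $\prod_k\mathbb E\varphi_k\ge3/4$. With $Y=\nu_\vartheta[\Phi_{\beta(t)}-t]$ and $Y'=\nu_{\vartheta'}[\Phi_{\beta(t)}-t]$, taking expectations gives
$$
|\lambda\tilde{\mathbb E}Y+(1-\lambda)\tilde{\mathbb E}Y'|^2+\frac{\lambda\|Y-\tilde{\mathbb E}Y\|_\sim^2+(1-\lambda)\|Y'-\tilde{\mathbb E}Y'\|_\sim^2}{d}\le C\delta^2 .
$$
Hence, for all $\vartheta,\vartheta'\in\mathcal T$, equal or not,

$$
\|\lambda Y+(1-\lambda)Y'\|_\sim\le C\Delta. \tag{6}
$$

*Step 2: the total weights agree.* Responsibilities sum to one. So there is a linear functional $\mathfrak m$ with $\mathfrak m(\Phi_\beta(x))=z$ and $\mathfrak m(\vartheta)=P_\vartheta z$. Applying it to (6) with $\vartheta'=\vartheta$ gives
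$$\|\nu_\vartheta z-W_\vartheta\,\mathfrak m(\vartheta)\|_\sim\le C\Delta .$$
For a general pair, (4) gives $\mathfrak m(t)=\lambda\mathfrak m(\vartheta)+(1-\lambda)\mathfrak m(\vartheta')$. Applying $\mathfrak m$ to (6) and using the last display, we get
$$\lambda(1-\lambda)\,|\mathfrak m(\vartheta)-\mathfrak m(\vartheta')|\,\|W_\vartheta-W_{\vartheta'}\|_\sim\le C\Delta .$$
Every $\mathfrak m(\vartheta)$ is bounded away from at least one of $\mathfrak m(\vartheta_\pm)$. Moreover, $W_{\vartheta_+}$ and $W_{\vartheta_-}$ are independent and within $C\Delta$ of each other, so each has standard deviation at most $C\Delta$. With $\bar W=\tilde{\mathbb E}W_{\vartheta_+}$, it follows that

$$
\|W_\vartheta-\bar W\|_\sim\le C\Delta\qquad\text{for all }\vartheta\in\mathcal T. \tag{7}
$$

To bound $\bar W$ below, take the $\vartheta$ that minimizes $\mathbb E\varphi_\vartheta$. The variable $S=\max_j(1+|\tilde x_j|^4)$ satisfies $V_\vartheta\le SW_\vartheta$ and $\mathbb ES^2\le C\log^4n$. Also $1-\varphi\le2(1-\sqrt\varphi)=2V\sqrt\varphi/d$. By Cauchy–Schwarz,
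$$\tfrac18\le\mathbb E\big[SW_\vartheta\sqrt{\varphi_\vartheta}\big]\le C\log^2n\,\|W_\vartheta\|_\sim .$$
If $\Delta\ge c'/\log^2n$ for a small constant $c'$, the theorem already holds. Otherwise, (7) gives $\bar W\ge c/\log^2n$.

*Step 3: one machine is accurate on its own.* Fix $\beta=\beta^{(i)}$ and put $e(\vartheta)=\nu_\vartheta\Phi_\beta-\bar WM_\beta(\vartheta)$. For a $\beta$-pair in $\mathcal T^2$, equation (4) gives
$$\lambda e(\vartheta)+(1-\lambda)e(\vartheta')=\lambda Y+(1-\lambda)Y'+\big(\lambda W_\vartheta+(1-\lambda)W_{\vartheta'}-\bar W\big)t .$$
By (6) and (7), this has norm at most $C\Delta$. In the chain of Lemma B.2, subtracting the two relations that share $\vartheta'_j$ gives $\|e(\vartheta_j)-e(\vartheta_{j-1})\|_\sim\le C\Delta$. The final pair gives $\|e(\vartheta_\ell)\|_\sim\le C\Delta$. Hence $\|e(\theta^\circ)\|_\sim\le C\Delta$. Since $r_{1,\beta}$ is a coordinate of $\Phi_\beta$,

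$$
\|\nu_{\theta^\circ}F-\bar WP_{\theta^\circ}F\|_\sim\le\Delta\,e^{CL^2/\log L}. \tag{8}
$$

*Step 4: the sample misses the bump.* Let $\mathcal E$ be the event that all $n$ points drawn for $\theta^\circ$ have $z\le L$. Each point violates this with probability at most $\frac12e^{-L^2/(2\gamma)}=1/(2n)$. So $\mathbb P(\mathcal E)\ge1/2$. We use only $\mathbb P(\mathcal E)\ge1/3$, which gives
$$\tilde{\mathbb P}(\mathcal E)\ge\mathbb P(\mathcal E)-\mathbb E(1-\varphi_{\theta^\circ})\ge\tfrac13-\tfrac18>\tfrac15 .$$
On $\mathcal E$ we have $|\nu_{\theta^\circ}F|\le e^{-L^2}W_{\theta^\circ}$. Thus (7) and (8) imply
$$\bar WP_{\theta^\circ}F/\sqrt5\le\Delta\,e^{CL^2/\log L}+e^{-L^2}(\bar W+C\Delta).$$
By Lemma B.1, the term $e^{-L^2}\bar W$ can be absorbed on the left. Using $\bar W\ge c/\log^2n$, we conclude that
$$\Delta\ge e^{-L^2/2-CL^2/\log L}\ge n^{-\gamma-C'/\log\log n}.$$
Since $\delta^2=\Delta^2/d$, this proves the theorem. $\square$

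For signed weights with $0<\sum_j|w_j|\le A_n\sum_jw_j$ and $A_n=n^{o(1)}$, define $V_\vartheta$ using $|\nu_\vartheta|$. The bound $V\le SW$, and the bound on $|\nu_{\theta^\circ}F|$ on $\mathcal E$, each acquire a factor $A_n$. Nothing else changes.

## Appendix C

**Proof of Lemma 3.4.** Each $g_i$ depends only on earlier blocks, with $|g_i|\le2/3$ and $\mathbb Eg_i(y)=0$. This gives positivity and unbiasedness.

Put $\varepsilon_i(f)=(\hat Q_i-Q)[(1+g_i)f]$, so that $\mathbb E\varepsilon_i(f)^2\le4Qf^2/n_2$. Since $\pi_{i+1}Q[u_{i+1}f]=-\pi_i\varepsilon_i(\Pi f)$,
$$
\nu f-Qf=\sum_{i<n_1}\pi_i\varepsilon_i(f-\Pi f)+\pi_{n_1}\varepsilon_{n_1}(f)+\sum_{i\ge2}\pi_iQ[(g_i-u_i)f].
$$
The first sum gives the main term of the lemma. The second term is covered by $\pi_{n_1}\le e^{-c\log^2n}$.

For the third, fix $y$ and condition on blocks $1,\dots,i-1$. Then $u_{i+1}(y)$ is an average of $n_2$ independent centered variables, bounded by $8B$ and with variance at most $16B$. By Bernstein's inequality, it is clipped with probability at most $2e^{-cn_2/B}$. The difference $g_{i+1}-u_{i+1}$ is the conditionally centered version of $\bar u_{i+1}-u_{i+1}$. Hence
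$$\mathbb E\big(g_{i+1}(y)-u_{i+1}(y)\big)^2\le128B^2e^{-cn_2/B}\le e^{-c'\log^2n}.$$
Cauchy–Schwarz under $Q$ finishes the proof. $\square$

### The kernel

In the rest of this appendix, $L=\sqrt{2\log n}$. Fix a local model $\vartheta\in\Theta$ with components $(\alpha_s,\mu_s,\Sigma_s)$. Write each bootstrap point as
$$x=\mu_s+\sqrt\gamma\,\rho\,\Sigma_s^{1/2}\omega .$$
Here $s\sim\alpha$, the radius $\rho$ has density $\chi(\rho)\propto\rho^{q-1}e^{-\rho^2/2}$, and $\omega$ is uniform on the unit sphere, all independently. If the label $s$ was not recorded, the rule draws it from its conditional law. Let $Q$ be the law of $Z=(s,\rho,\omega)$. The importance ratio
$$R(\rho)=\gamma^{q/2}e^{-(\gamma-1)\rho^2/2}$$
satisfies $Q[Rf]=P_\vartheta f$.

Let $h_0$ be a small constant, fixed in Lemma C.2. Choose $h\in[h_0/2,h_0]$ such that $L/h+\frac12$ is an integer, and partition $[0,L+h/2)$ into intervals $I=[a,a+h)$. For each interval set
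$$h'=\frac h{20\gamma},\qquad I'=[a+h',a+2h'],\qquad \Lambda_I=\frac{L^2-a^2}2\ge\frac{hL}4 .$$

The reproducing kernel in $L^2(I',d\rho)$ of polynomials of degree less than $D$ is bounded on $I\times I'$ by $C_0^D/h'$, where $C_0\ge2$ depends only on $\gamma$. This follows from the bound $(2|y|+1)^j$ for the $j$-th Legendre polynomial at $y$. Let $k_I$ be this kernel for $D=D_I=\lceil\Lambda_I/(20\log C_0)\rceil$, and define
$$
K_{\rm rad}(\rho,\rho')=\sum_I\mathbf 1_I(\rho)\mathbf 1_{I'}(\rho')\frac{R(\rho)\,k_I(\rho,\rho')}{R(\rho')\chi(\rho')}.
$$
Let $K_{\rm ang}$ be the reproducing kernel, under the uniform law on the sphere, of polynomials of total degree at most $q\lceil L^5\rceil$. KL-cascade runs Algorithm 1 with
$$K(Z,Z')=\alpha_s^{-1}\mathbf 1\{s=s'\}\,K_{\rm rad}(\rho,\rho')\,K_{\rm ang}(\omega,\omega')$$
and multiplies the $j$-th weight by $R(\rho_j)$.

**Lemma C.1.** *For $n\ge n_0$, this kernel satisfies the hypotheses of Lemma 3.4.*

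**Proof.** For $\rho\in I$ and $\rho'\in I'$, we have $\gamma(\rho'^2-a^2)/2\le hL/10\le0.4\Lambda_I$ and $e^{a^2/2}=ne^{-\Lambda_I}$. Therefore
$$\frac{R(\rho)}{R(\rho')\chi(\rho')}\le Ce^{a^2/2+\gamma(\rho'^2-a^2)/2}\le Cne^{-0.6\Lambda_I}.$$
Also $C_0^{D_I}\le C_0e^{0.05\Lambda_I}$ and $\int_I\chi\le CL^qe^{\Lambda_I}/n$. So, for $\rho'\in I'$,
$$|K_{\rm rad}|\le Cne^{-0.55\Lambda_I},\qquad \int K_{\rm rad}(\rho,\rho')^2\chi(\rho)\,d\rho\le CL^qne^{-0.1\Lambda_I}.$$
By rotation invariance, $K_{\rm ang}(\omega,\omega)$ equals the dimension of its polynomial space, which is at most $L^C$. This bounds both $|K_{\rm ang}|$ and its squared integral. The two required quantities are thus at most $L^Cne^{-hL/40}\le n/\log^4n$. $\square$

**Lemma C.2.** *Let $f$ be a $\theta$-derivative of $\log p_\theta$ of order between $1$ and $\ell+1$. For $n\ge n_0$, uniformly in $\theta,\vartheta\in\Theta$,*
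$$\|Rf-\Pi(Rf)\|_{L^2(Q)}^2\le n^{1-2\gamma}e^{-cL}.$$

**Proof.** The function $f$ is a polynomial in $x$ and the responsibilities of $\theta$, with bounded degree and coefficients. We treat the radial and angular directions in turn.

*Analyticity along rays.* Fix $s,\omega$ and a radius $a\in[0,L]$. Divide all terms of $p_\theta$ by the one that is largest at $\rho=a$. Each quotient is $e^{g(\rho)}$, where $g=g_2\rho^2+g_1\rho+g_0$ has bounded coefficients and $v=-g(a)\ge0$. The identity
$$g'(a)^2=g_1^2-4g_2g_0+4g_2\,g(a)$$
gives $|g(a+y)-g(a)|\le C\tau(1+v)$ for complex $|y|\le\tau\le1$. For small $\tau$, uniformly in $v\ge0$,
$$|e^{g(a+y)}-e^{g(a)}|\le C\tau(1+v)e^{-v+C\tau(1+v)}\le C'\tau .$$
The quotients sum to at least one at $a$. For a fixed small $\tau$, independent of $h$, their sum therefore has modulus at least $1/2$ on the disc. So $f$ is holomorphic and bounded by $L^C$ on $|\rho-a|\le\tau$.

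*Radial error.* Choose $h_0\le1$ such that $C_0h_0/\tau\le C_0^{-20\gamma}$. The operator $\mathcal L_If=\int_{I'}k_I(\cdot,\rho')f(\rho')\,d\rho'$ reproduces polynomials of degree less than $D_I$, and has norm at most $C_0^{D_I}$ on $L^\infty(I)$. Comparing with the Taylor polynomial at $a$ gives
$$\sup_I|f-\mathcal L_If|\le L^C(C_0h/\tau)^{D_I}\le L^Ce^{-\gamma\Lambda_I}.$$
The radial operator satisfies $\Pi_{\rm rad}(Rf)=R\,\mathcal L_If$ on $I$. Moreover,
$$\int_IR^2\chi\le L^Ce^{-(2\gamma-1)a^2/2}=L^Cn^{1-2\gamma}e^{(2\gamma-1)\Lambda_I}.$$
So each of the $O(L)$ intervals contributes at most $L^Cn^{1-2\gamma}e^{-hL/4}$ to $\|Rf-\Pi_{\rm rad}(Rf)\|^2$. Since $f$ grows polynomially, the region $\rho\ge L+h/2$ contributes

$$
Q\big[R^2f^2\,\mathbf 1\{\rho\ge L+h/2\}\big]\le L^Cn^{1-2\gamma}e^{-hL/2}. \tag{9}
$$

*Angular error.* Let $\rho\le L+h/2$. A complex displacement of $\omega\in[-1,1]^q$ by at most $c/L^2$ changes each component's log-density by at most a small constant. Hence $f$ is holomorphic in $\omega$ and bounded by $L^C$ on that neighborhood of the cube. Its tensor Chebyshev series, truncated at degree $\lceil L^5\rceil$ in each variable, has uniform error at most $L^Ce^{-cL^3}$. The orthogonal projection $\Pi_{\rm ang}$ does at least as well in $L^2$. For larger $\rho$, its squared error is bounded by (9).

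Finally,
$$Rf-\Pi(Rf)=\big(Rf-\Pi_{\rm ang}(Rf)\big)+\Pi_{\rm ang}\big(Rf-\Pi_{\rm rad}(Rf)\big),$$
and $\Pi_{\rm ang}$ is a contraction. The lemma follows. $\square$

**Proof of Theorem 3.5.** Apply Lemma 3.4 to $Rf$. For every $f$ in Lemma C.2, the KL-cascade measures satisfy

$$
\mathbb E\,\nu_kf=P_{\theta_k}f,\qquad \operatorname{Var}(\nu_kf)\le v_n:=n^{-2\gamma}e^{-c\sqrt{\log n}}. \tag{10}
$$

Let $E=\tilde\eta-\eta$. Regularity and the optimality of $\hat\theta_w$ give
$$\kappa\|\hat\theta_w-\theta^*_{\rm KL}\|^2\le E(\hat\theta_w)-E(\theta^*_{\rm KL}).$$
By the mean value theorem and the Sobolev inequality on the convex body $\Theta$,

$$
\kappa^2\|\hat\theta_w-\theta^*_{\rm KL}\|^2\le\sup_\Theta\|\nabla E\|^2\le C\sum_{1\le|\mathbf j|\le\ell+1}\int_\Theta|\partial^{\mathbf j}E|^2\,d\theta. \tag{11}
$$

By (10) and independence across machines, each integrand has expectation at most $v_n/d$. Decreasing $c$ absorbs the constant. $\square$

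## Appendix D

**Proof of Corollary 3.6.** Put $N_0=N/d$, and let $\hat\theta_k$ be the local MLEs.

*Upper bound.* Apply (11) to the log-likelihood of one machine. All derivatives involved have bounded moments, so $\mathbb E\|\hat\theta_k-\vartheta_k\|^4=O(N_0^{-2})$. In particular, $\hat\theta_k$ is interior except with probability $O(N_0^{-2})$. Expanding the score equation shows that $\hat\theta_k-\vartheta_k$ equals $I(\vartheta_k)^{-1}$ times the average score, plus a remainder of expected norm $O(N_0^{-1})$. The bias of $\hat\theta_k$ is therefore $O(N_0^{-1})$.

The map $\vartheta\mapsto P_\vartheta f$ is smooth. Applying (10) conditionally on $\hat\theta_k$, we find that $\nu_kf-P_{\vartheta_k}f$ has mean $O(N_0^{-1})$ and variance $O(N_0^{-1}+v_n)$. Now use (11), with $\eta$ formed from the true $\vartheta_k$:
$$\mathbb E\|\hat\theta_w-\theta^*\|^2\le C\big(N_0^{-2}+N^{-1}+v_n/d\big).$$
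Since $d\le\sqrt N$, we have $N_0^{-2}\le N^{-1}$.

*Lower bound.* Taking all $\vartheta_k$ equal and applying Le Cam's two-point bound gives $c/N$. If $N_0\le n^2$, this already dominates the second term.

Suppose $N_0>n^2$. Repeat the proof of Theorem 3.3, with $\nu_\vartheta$ now the output of a machine whose *data* come from $P_\vartheta$. Machines remain independent, and the law of each output depends only on its $\vartheta$. The bound $\mathbb ES^2\le C\log^4n$ still holds, because $\hat\theta_k\in\Theta$.

It remains to check that $\mathbb P(\mathcal E)\ge1/3$. The KL divergence between the inflated versions of $\hat\theta_k$ and $\theta^\circ$ is at most $C\|\hat\theta_k-\theta^\circ\|^2$. By Pinsker's inequality, for large $n$,
$$\mathbb P(\mathcal E)\ge\tfrac12-C\sqrt{n/N_0}\ge\tfrac13 .$$
The proof therefore gives the lower bound $d^{-1}n^{-2\gamma-C/\log\log n}$. The larger of the two lower bounds is at least half their sum. $\square$
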